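# LOW-DISCREPANCY TRAJECTORIES FOR OPTIONS WITH CONTINUOUS EXERCISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct sets of $n$ weighted trajectories that evaluate first-passage exercise rules polynomially faster than Monte Carlo, in continuous time. The underlying process is a uniformly elliptic diffusion in $\mathbb R^d$ with bounded Lipschitz coefficients. One set of trajectories serves a whole class of exercise regions and payoffs.

For uniformly thick regions and bounded Lipschitz payoffs, a randomized set has root mean square error $O(n^{-1/2-\gamma})$ for some $\gamma>0$. For uniformly $C^1$ regions moving at bounded speed, with smooth exercise payoffs and Lipschitz terminal payoffs, the error is $O(n^{-1/2-1/(2d+2)+\delta})$ for any given $\delta>0$. For Brownian motion, no choice of trajectories made in advance improves this exponent, provided that for $d\ge2$ the normals are allowed a logarithmic modulus of continuity.

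As an application, optimizing the boundary on one deterministic set of $n$ Brownian paths prices the Black–Scholes American put within $O(n^{-1/2-\gamma})$, uniformly over compact ranges of positive parameters. We count trajectories, not the cost of constructing them.

*Key words and phrases.* American Option Pricing, Barrier Options, Quasi-Monte Carlo Methods, Discrepancy, Kernel Methods.

## 1. Introduction

Simulation methods for American options choose an exercise region and average the resulting payoff over a set of trajectories. With $n$ independent trajectories, the error of the average is of order $n^{-1/2}$. It is therefore natural to look for trajectories that are more evenly spread. Barty, Girardeau, Roy and Strugarek [BGRS06, section 4.1] feed their kernel algorithm with low-discrepancy sequences through a Brownian bridge, and motivate this by the Koksma–Hlawka inequality. In their conclusion they also propose to remove the time grid.

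These two aims seem to conflict. A stopped payoff is a discontinuous function of the trajectory, and without a grid it depends on infinitely many variables. For discontinuous integrands in $s$ variables, the bound of He and Wang for scrambled nets is $n^{-1/2-1/(4s-2)+\delta}$ [HW15], so the gain disappears as the grid is refined. The rates of Ho and Owen for the walk on spheres degenerate likewise with the number of steps [HO26a]. Multilevel methods for exit times recover the Monte Carlo exponent but do not pass it [GB18]. For Lipschitz functionals of a Brownian path, no polynomial gain is possible at all [DMR06].

We show that stopped payoffs behave better than Lipschitz functionals. For uniformly elliptic diffusions with bounded Lipschitz coefficients, we obtain the following results.

- A single randomized set of $n$ positively weighted trajectories has error $O(n^{-1/2-\gamma})$ for every uniformly thick exercise region and bounded Lipschitz payoff (Theorem 2.3). Corners and infinite slopes are allowed.
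- For uniformly $C^1$ regions moving at bounded speed, with smooth exercise payoffs and Lipschitz terminal payoffs, every exponent below $\frac12+\frac1{2d+2}$ is reached (Theorem 2.4). For Brownian motion this is optimal among non-adaptive methods, if $d=1$ or if the class allows a logarithmic modulus for the normals (Theorem 2.6). For one asset the exponent is $3/4$.
- For classes of small entropy, a deterministic set gives a polynomial gain for all regions simultaneously, so the region may be optimized on the set itself. This covers the Black–Scholes American put, with a small unspecified $\gamma$ (Theorem 4.1).

To our knowledge, no set of trajectories independent of the region was known to give a polynomial gain on such classes.

The proofs have two parts. The new part shows that stopped payoffs lie close to linear spaces of polynomial dimension which do not depend on the region. The other part turns these spaces into trajectories, and it combines known ideas: the link between $L^2$ approximation and randomized integration [Kri19], sampling from the diagonal of a kernel [Bac17], [CM17], and repeated halving by vector balancing [DM24], [BJ25].

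This paper is organized as follows. Section 2 presents the problem, the algorithm and the rates. Section 3 discusses implementation and the optimization of the region. Section 4 treats the American put and smooth regions.

## 2. Theoretical framework

### 2.1. Problem.

The maturity is $1$. The state follows
$$dX_t=\mu(t,X_t)\,dt+\sigma(t,X_t)\,dW_t,\qquad X_0=x_0\in\mathbb R^d,$$
where $\mu$ and the $d\times d$ matrix $\sigma$ are bounded and Lipschitz on $[0,\infty)\times\mathbb R^d$, and $\sigma\sigma^\top$ is uniformly positive definite. Log-prices in a nondegenerate Black–Scholes model are an example. We write $\pi$ for the law of $X$ on $C([0,1];\mathbb R^d)$, $\pi f$ for the expectation of $f$, and $\|\cdot\|_2$ for the norm of $L^2(\pi)$.

A *design* of size $n\ge2$ is a formula $Qf=\sum_{i=1}^n\nu_if(\omega_i)$. Its trajectories $\omega_i$ and weights $\nu_i$ may be random, but they do not depend on $f$. We consider two classes of payoffs, with a parameter $L\ge1$.

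*Thick regions.* Give space-time the metric
$$\mathsf d((t,x),(s,y))=\max(|t-s|^{1/2},|x-y|).$$
Let $E\subset[0,\infty)\times\mathbb R^d$ be closed and contain $\{t\ge1\}$, and put $D(P)=\mathsf d(P,E)\le1$. We call $E$ *$L$-thick* if, from every $P\notin E$, the process $(t,X_t)$ has probability at least $1/L$ of hitting $E$ before it leaves the closed ball of center $P$ and radius $LD(P)$. The class $\mathcal A(L)$ consists of the functionals
$$f=g(\tau,X_\tau),\qquad \tau=\inf\{t:(t,X_t)\in E\},$$
where $E$ is $L$-thick, $|g|\le L$, and $g$ is $L$-Lipschitz.

*$C^1$ regions.* Fix a nondecreasing modulus $\varpi$ with $\varpi(0+)=0$. Let $\varphi:[0,1]\times\mathbb R^d\to\mathbb R$ be $L$-Lipschitz, with a spatial gradient such that
$$|\nabla\varphi(t,x)-\nabla\varphi(s,y)|\le\varpi(|t-s|+|x-y|),\qquad |\varphi|+|\nabla\varphi|\ge\tfrac1L,\qquad \tfrac1L\le\varphi(0,x_0)\le L. \tag{1}$$
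The class $\mathcal B(L,\varpi)$ consists of the functionals
$$f=g(\tau,X_\tau)1_{\tau\le1}+\psi(X_1)1_{\tau>1},\qquad \tau=\inf\{t\le1:\varphi(t,X_t)\le0\},$$
with $\inf\emptyset=\infty$. Here $g$ and its derivatives up to order three are bounded by $L$, and $\psi$ is $L$-Lipschitz and bounded by $L$. Digital barrier options are included.

Constants $c,C>0$ may depend on the model, the class and the exponents under discussion. They never depend on $n$ or on the member of the class.

### 2.2. Algorithm.

We say that a uniformly bounded class $\mathcal F$ has *order* $\beta\in(0,1)$ if, for every $M\ge1$, some subspace of $L^2(\pi)$ of dimension at most $M$ is within squared distance $CM^{-\beta}$ of every $f\in\mathcal F$. By adding such subspaces we get $V_0\subset V_1\subset\cdots$, containing the constants, with
$$\dim V_j\le2^{j+1},\qquad \sup_{f\in\mathcal F}\operatorname{dist}(f,V_j)^2\le C2^{-\beta j}. \tag{2}$$

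Let $J=\lceil\log_2n\rceil$. Take an orthonormal basis of $V_J$ adapted to this chain, and let $j(e)$ be the first index $j$ such that the basis function $e$ belongs to $V_j$. We define a kernel on trajectories and a probability density:
$$\Phi(\omega)=\big(2^{-j(e)/2}e(\omega)\big)_e,\qquad K(\omega,\omega')=\langle\Phi(\omega),\Phi(\omega')\rangle,\qquad q(\omega)=\frac12+\frac{K(\omega,\omega)}{2\,\pi|\Phi|^2}.$$
Since $\pi|\Phi|^2\le2(J+1)$, we have $|\Phi/q|^2\le\ell/4$ everywhere, with $\ell=32(J+1)$.

We use the Gram–Schmidt walk [BDGL18, Theorem 1.3]. Given Euclidean vectors $z_p$ of norm at most $1$, it draws in polynomial time signs $\varepsilon_p=\pm1$ such that
$$\mathbb E\exp\Big\langle\xi,\sum_p\varepsilon_pz_p\Big\rangle\le e^{20|\xi|^2}\quad\text{for all }\xi. \tag{3}$$

**Algorithm 2.1.** *Draw $N=2^Jn$ independent trajectories with law $q\pi$. Repeat $J$ times:*

- *Group the remaining trajectories in pairs $(\omega_p,\omega_p')$.*
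- *With $\mathbf 1_p$ the $p$-th unit vector, draw signs satisfying (3) for*
$$z_p=2^{-1/2}\Big(\ell^{-1/2}\big[\tfrac\Phi q(\omega_p)-\tfrac\Phi q(\omega_p')\big],\ \mathbf 1_p\Big).$$
- *Keep $\omega_p$ if $\varepsilon_p=1$, and $\omega'_p$ otherwise.*

*Return the $n$ remaining trajectories, with weights $\nu_i=1/(nq(\omega_i))\in(0,2/n]$.*

The device of appending unit vectors comes from [HSSZ24].

### 2.3. Comparison with other low-discrepancy methods.

For balls in $\mathbb R^{d+1}$, the best discrepancy of $n$ points is $n^{-1/2-1/(2d+2)+o(1)}$ [BC87]. Our exponent for $C^1$ regions is the same, so a whole trajectory costs no more than one point of space-time. The classical upper bound comes from stratification into small cells. That route is closed here, because the quantization error of Wiener measure decays only logarithmically [DMR06].

Array-RQMC [LLT08], [HO26b] sorts the current states of a chain at every step, and shows large gains in experiments. The chain that is sorted depends on the stopping region. Our trajectories are chosen before the region is known, which is what allows us to optimize the region on them.

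### 2.4. Convergence proof.

**Proposition 2.2.** *Let $\mathcal F$ have order $\beta$. The design of Algorithm 2.1 is unbiased, and*
$$\sup_{f\in\mathcal F}\mathbb E|Qf-\pi f|^2\le Cn^{-1-\beta}\log n.$$
*Moreover, for given $f\in\mathcal F$, $h\in L^2(\pi)$ and $x\ge1$, each of the following holds with probability at least $1-Ce^{-x}\log n$:*
$$|Qf-\pi f|\le Cx\,n^{-(1+\beta)/2}\sqrt{\log n}, \tag{4a}$$
$$|Qh-\pi h|\le C\Big(\|h\|_2\sqrt{x/n}+\frac xn\sup|h/q|\Big). \tag{4b}$$

*Proof:*

1. Let $A_m(F)$ be the average of $F$ when $m$ trajectories remain, so that $Qh=A_n(h/q)$. Then
$$A_{m/2}(F)-A_m(F)=\frac1m\sum_p\varepsilon_p\big(F(\omega_p)-F(\omega_p')\big).$$
Apply (3) with $\xi$ supported on the second block. Conditionally on the past, this increment is centered and subgaussian with variance parameter $CA_m(F^2)/m$. Hence $Q$ is unbiased. If $F=\langle\zeta,\Phi\rangle/q$, the first block gives the parameter $C\ell|\zeta|^2/m^2$.

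2. Let $F=h/q$, $a_m=A_m(F^2)$ and $b=\sup|F|$. We have $\mathbb Ea_m=\pi(h^2/q)\le2\|h\|_2^2$. Summing the variances gives
$$\mathbb E|Qh-\pi h|^2\le C\|h\|_2^2/n.$$
By step 1 applied to $F^2$, with probability at least $1-e^{-x}$ we have $a_{m/2}\le a_m+Cb\sqrt{xa_m/m}$. This implies $\sqrt{a_{m/2}}\le\sqrt{a_m}+Cb\sqrt{x/m}$. We apply Bernstein's inequality to the initial sample and take a union bound, which gives $\sqrt{a_m}\le C(\|h\|_2+b\sqrt{x/m})$ at all stages. Each increment of $A_m(F)$ is at most $C\sqrt{xa_m/m}$ with probability at least $1-2e^{-x}$. Summing, and using Bernstein's inequality for $A_N(F)$, proves (4b).

3. Write $f=\langle\zeta,\Phi\rangle+h$, where the first term is the projection on $V_J$. By (2), $\|h\|_2^2\le Cn^{-\beta}$ and
$$|\zeta|^2\le\|f\|_2^2+\sum_{j=1}^J2^j\operatorname{dist}(f,V_{j-1})^2\le Cn^{1-\beta}. \tag{5}$$
By step 1, and by Hoeffding's inequality for the $N\ge n^2$ initial drawings, the error on the projection is subgaussian with variance parameter $C\ell|\zeta|^2/n^2$. Finally $\sup|h/q|\le C+\sqrt\ell\,|\zeta|$. Step 2 applied to $h$ now gives the mean square bound and (4a). □

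It remains to show that our classes have positive order. For thick regions we use a space-time version of Muller's walk on spheres [Mul56]. Its geometric convergence in thick domains is known for Brownian motion [BB12]. We round the walk so that the set of its possible itineraries is small and independent of the region.

**Theorem 2.3.** *The class $\mathcal A(L)$ has positive order. Hence there is $\gamma>0$ such that the unbiased design of Algorithm 2.1 satisfies*
$$\sup_{f\in\mathcal A(L)}\big(\mathbb E|Qf-\pi f|^2\big)^{1/2}\le Cn^{-1/2-\gamma}.$$

*Proof:* Let $P_0=z_0=(0,x_0)$. We may assume $P_0\notin E$, since otherwise $f$ is constant.

1. Given $P_k$ and $z_k$, let $v_k$ be the power of two in $(D(z_k)/8,D(z_k)/4]$. Let $P_{k+1}$ be the first later point of the trajectory $(t,X_t)$ at distance $v_k$ from $P_k$. Let $z_{k+1}$ be $P_{k+1}$ rounded down on the grid
$$(v_k/10)^2\,\mathbb Z\times\big(v_k/(10\sqrt d)\big)\mathbb Z^d.$$
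With $D_k=D(P_k)$, we claim that $D_k/9\le v_k\le D_k/3$. This is true for $k=0$. If it is true for $k$, then $D_{k+1}\in[\frac23D_k,\frac43D_k]$ and $|D(z_{k+1})-D_{k+1}|\le v_k/10\le D_{k+1}/20$, so it is true for $k+1$.

Consequently all the $P_k$ precede $\tau$, the ratio $v_{k+1}/v_k$ lies in $[2/9,4]$, and $\mathsf d(z_{k+1},z_k)\le2v_k$. Given $(z_k,v_k)$, these constraints leave at most $C_1$ values for $(z_{k+1},v_{k+1})$.

2. To each sequence $(v_0,z_1,\dots,v_{k-1},z_k)$ obeying these constraints, attach the event that the walk run with these radii has these roundings. This event does not involve $E$. Let $U_k$ be spanned by the constants and by the indicators of these events with $2^{-k}\le v_0\le1$. Then $\dim U_k\le1+(k+1)C_1^k$. For a given $E$, the events whose radii are those prescribed in step 1 form a partition. Hence $g(z_k)\in U_k$ whenever $v_0\ge2^{-k}$.

3. We group the steps in consecutive blocks, using parameters $A>1$ and $k_0$. A block starting at $k$ ends at the first $k'>k$ such that
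$$D_{k'}\le D_k/A,\quad\text{or}\quad\mathsf d(P_{k'},P_k)>LD_k,\quad\text{or}\quad k'=k+k_0.$$
For $k\le i\le k'$ we have $D_i\le C_2D_k$, where $C_2=2(1+L)$.

With conditional probability at least $1/L$, the process hits $E$ before moving farther than $LD_k$ from $P_k$. If this happens and $D_{k'}>D_k/A$, then the block has $k_0$ steps, all of radius at least $D_k/(9A)$, and lasts at most $L^2D_k^2$. On the other hand, by Doob's inequality, each step lasts at least $cv_i^2$ with conditional probability at least $1/2$. So for $k_0$ large in terms of $A$, the event $D_{k'}\le D_k/A$ has conditional probability at least $1/(2L)$. It follows that
$$\mathbb E\big[(D_{k'}/D_k)^\eta\,\big|\,\text{past at }P_k\big]\le\tfrac1{2L}A^{-\eta}+\big(1-\tfrac1{2L}\big)C_2^\eta=:\lambda.$$
We get $\lambda<1$ by taking $\eta\in(0,1]$ small and then $A$ large.

4. Summing over the blocks gives $\mathbb E\sum_{i\ge k}v_i^\eta\le CD_0^\eta\lambda^{k/k_0}$. In particular $D_i\to0$, so $P_i\to(\tau,X_\tau)$. The distance from $z_k$ to this limit is at most $2\sum_{i\ge k}v_i$. Since $g$ is bounded and Lipschitz,
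$$\|f-g(z_k)\|_2^2\le CD_0^\eta\lambda^{k/k_0}.$$
If $v_0<2^{-k}$, we use this inequality at index $0$: the constant $g(z_0)$ has squared error at most $C2^{-\eta k}$. In both cases $\operatorname{dist}(f,U_k)$ decays geometrically, while $\dim U_k$ grows geometrically. Thus the order is positive, and Proposition 2.2 applies. □

### 2.5. Rate of convergence for $C^1$ regions.

**Theorem 2.4.** *The class $\mathcal B(L,\varpi)$ has every order $\beta<1/(d+1)$. Hence, for each $\delta>0$, Algorithm 2.1 gives unbiased designs with*
$$\sup_{f\in\mathcal B(L,\varpi)}\big(\mathbb E|Qf-\pi f|^2\big)^{1/2}\le Cn^{-\frac12-\frac1{2d+2}+\delta}.$$

The main task is to approximate the survival process $S_t=1_{\tau>t}$. We expand it by inclusion-exclusion over the places where the trajectory nearly touches the boundary. Refining one such contact by a factor $B$ multiplies the number of its descriptions by about $B^{d+1}$ and divides its probability by about $B$. We must show that multiple contacts, at all scales, do not upset this balance.

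**Proposition 2.5.** *Let $0<\beta<1/(d+1)$. For every $M\ge1$ there are at most $2M$ bounded progressively measurable functionals of $X$ with the following property. For every $L$-Lipschitz $\varphi$ satisfying (1), some linear combination $S^M$ of them, with constant coefficients, satisfies*
$$\sup_{t\in[0,1]}\mathbb E(S_t-S_t^M)^2\le CM^{-\beta}.$$

*Proof:* Put $\theta=\beta(d+1)<1$ and $\eta=(1-\theta)/4$. We choose a large integer $B\ge4$, and then small numbers $a$, $\kappa$, $w_0$, in this order. We require that $1/w_0$ be an integer and that $w_0\le\kappa\le\min(1/B,1/(4L\sqrt d))$. Until step 6, constants $C$ do not depend on these four parameters, and constants $C_B$ depend on $B$ only.

Fix $t\in[0,1]$. Extend $\varphi$ as constant in time outside $[0,1]$, and put $X_s=x_0$ for $s<0$. Let $\rho_s=\varphi(s,X_s)$, and $m_I=\min_I\rho$ for an interval $I$. Then $S_t$ is the indicator of $m_{[t-1,t]}>0$.

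1. *Local tests.* Cut $[t-1,t]$ into closed intervals of length $w_l^2$, where $w_l=w_0B^{-l}$. These are the intervals of level $l$, and each has $B^2$ children. For $I$ of level $l$, with left end $t_I$, we write
$$w=w_l,\qquad w'=w/B,\qquad r=\kappa w,\qquad R_I=1+\operatorname{diam}X(I)/w.$$
Note that $w^2\le r\le w'$.

A *label* of level $l$ is a point $\lambda=(s,z,p,y)$ of $r\mathbb Z\times w\mathbb Z^d\times\kappa\mathbb Z^d\times r\mathbb Z$. It *fits* $I$ if $(s,z)$ is $(t_I,X_{t_I})$ rounded down. It is *correct* if $(p,y)$ is $(\nabla\varphi,\varphi)(s,z)$ rounded down. Exactly one correct label $\lambda_I$ fits $I$.

We may assume $\varpi\le2L$. For small $w_0$ we then have $\varpi(Aw)\le\kappa A$ for all $A\ge1$. So a correct label satisfies, for $A\ge1$, $|s'-s|\le2r$ and $|x-z|\le Aw$,
$$|\nabla\varphi(s',x)-p|\le C\kappa A,\qquad|\varphi(s',x)-y-p\cdot(x-z)|\le CrA^2. \tag{6}$$
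Put $\tilde m_I(\lambda)=\min_{s'\in I}\big(y+p\cdot(X_{s'}-z)\big)$. By (6), for a suitable $C_0$,
$$|\tilde m_I(\lambda_I)-m_I|\le e_I:=C_0rR_I^2.$$
The following indicators do not involve $\varphi$:
$$u_I(\lambda)=1\{\lambda\text{ fits }I,\ \tilde m_I(\lambda)<-e_I\},\qquad o_I(\lambda)=1\{\lambda\text{ fits }I,\ |\tilde m_I(\lambda)|\le e_I\}.$$
Write $u_I=u_I(\lambda_I)$ and $o_I=o_I(\lambda_I)$. We call $I$ *hit* if $u_I=1$, and then $m_I<0$. We call it *open* if $o_I=1$, and then $|m_I|\le2e_I$. In the remaining case $m_I>0$.

2. *Expansion.* Let $h_I=1_{m_I\le0}$. We have $h_I=u_I+o_Ih_I$, and $1-h_I=\prod_J(1-h_J)$ over the children $J$. Hence
$$-h_I=-u_I+o_I\sum_{\mathcal J\ne\emptyset}\ \prod_{J\in\mathcal J}(-h_J),$$
where $\mathcal J$ runs over sets of children. Also $S_t=\prod(1-h_I)$ over level $0$.

Let $\mathcal T$ be the set of hit or open intervals whose ancestors are all open. We show in step 6 that it is almost surely finite. Iterating the identity then gives
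$$S_t=\sum_T\ \prod_{I\text{ inner node of }T}o_I\prod_{I\text{ leaf of }T}(-u_I). \tag{7}$$
The sum is over finite sets $T$ of intervals that are closed under taking parents. Only subsets of $\mathcal T$ contribute.

A *pattern* is a finite ordered forest whose nodes of depth $l$ carry labels of level $l$. A *placement* of a pattern assigns distinct intervals to its nodes, respecting levels, parents and order. The *feature* of a pattern is the sum, over its finitely many placements, of $\prod_{\rm inner}o_I(\lambda)\prod_{\rm leaves}(-u_I(\lambda))$. As $t$ varies, this is a bounded progressively measurable process that does not involve $\varphi$. Equation (7) says that $S_t$ is the sum of the features of the patterns whose labels are all correct. This set of patterns does not depend on $t$.

3. *Counting.* For a label $\lambda$ of level $l$ and a label $\lambda'$ of level $l+1$, put
$$G(\lambda,\lambda')=\max\Big\{1,\ \frac{|s'-s|}r,\ \frac{|z'-z|}w,\ \frac{|p'-p|}\kappa,\ \frac{|y'-y-p\cdot(z'-z)|}r,\ \frac{|y'|}{w'},\ \min\Big(B,\frac1{|p|}\Big)\Big\}.$$
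Fix $\lambda$ and $A\ge1$, and count the $\lambda'$ with $G\le A$. There are at most $CAB$ values of $s'$ and $CA^d$ values of $p'$. Given $z'$, there are at most $CAB$ values of $y'$. The point $z'\in w'\mathbb Z^d$ satisfies
$$|z'-z|\le ABw',\qquad|y+p\cdot(z'-z)|\le2Aw'.$$
If $|p|\ge1/A$, it lies in a slab of width $4A^2w'$. Otherwise $B\le A$. In both cases it takes at most $CA^2(AB)^{d-1}$ values. The total is at most $CA^{2d+3}B^{d+1}$.

Give a child node the cost $c(\lambda,\lambda')=C_1B^{d+1}G(\lambda,\lambda')^{2d+4}$. For a suitable $C_1$, summing over dyadic values of $A$ gives $\sum_{\lambda'}1/c(\lambda,\lambda')\le1/4$. Give a root the cost $C_*(1+|\lambda|)^{2d+3}$, where $C_*$, depending on $\kappa$ and $w_0$, makes the inverse costs again sum to at most $1/4$.

The cost of a pattern is the product of the costs of its nodes. Ordered forests with $k$ nodes are counted by the Catalan numbers, so
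$$\sum_{\rm patterns}\frac1{\rm cost}\le\sum_{k\ge0}\mathrm{Cat}_k\,4^{-k}=2.$$
Thus at most $2M$ patterns have cost at most $M$. Their features are the functionals of the statement. We let $S^M$ be the sum of those whose labels are all correct.

Let $c_I$ be the cost of the node $I$ when it and its parent carry their correct fitting labels, and put $b_I=4c_I^\beta$. Then $|S_t-S_t^M|\le M^{-\beta/2}\prod_{I\in\mathcal T}(1+c_I^{\beta/2})$. Therefore
$$(S_t-S^M_t)^2\le M^{-\beta}Z,\qquad Z=\prod_{I\in\mathcal T}b_I. \tag{8}$$

We claim that if $I$ is open and its child $J$ is hit or open, then $G(\lambda_I,\lambda_J)\le C(R_IR_J)^2$. The terms involving differences are controlled by the definition of the labels and by (6). For the term $|y'|/w'$, we use $-2e_I\le m_J\le2e_J$ and $|y'-m_J|\le Cw'R_J$. For the last term, suppose that $|p|<1/(4L)$. Then (1) gives $|\varphi(s,z)|\ge1/(2L)$. Since $I$ is open, we also have $|\varphi(s,z)|\le CwR_I^2$, so $B\le1/w\le CR_I^2$. This proves the claim, and for such $I$ and $J$,
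$$b_J\le CB^\theta(R_IR_J)^{4d+8}. \tag{9}$$

4. *Estimates on a short interval.* Let $H=[s,s+v^2]\subset[-1,1]$ with $0<v\le w_0$. Conditionally on the past at $s$, the variable $\operatorname{diam}X(H)/v$ has uniformly bounded exponential moments of every order. Moreover, conditionally, for all $x>0$,
$$\mathbb P(|m_H|\le xv)\le Cx+\epsilon_0,\qquad\mathbb P(|m_H|+|\rho_{s+v^2}|\le xv)\le Cx^2+\epsilon_0, \tag{10}$$
where $\epsilon_0\to0$ as $w_0\to0$, uniformly in $\varphi$, $H$ and $x$.

To see this, assume $x\le1$. If $|\rho_s|\ge1/(2L)$, which includes the case $s\le0$, both events require a displacement of order one. Their probability then tends to zero uniformly. Otherwise $|\nabla\varphi(s,X_s)|\ge1/(2L)$, and we freeze $\nabla\varphi$ and $\sigma$ at $(s,X_s)$. The process $(\rho_{s+v^2u}-\rho_s)/v$, $u\in[0,1]$, is then a Brownian motion with volatility in $[c,C]$, plus an error whose supremum tends to zero in probability, uniformly. The minimum of this Brownian motion has a bounded density. So has the pair formed by its minimum and its endpoint. This gives (10).

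For an interval $H$ of level $l$, put $\chi_H=\min(1,B\kappa w_l/|m_H|)$. By (10) with $x=\sqrt{B\kappa}$, the conditional expectation of $\chi_H^2$ is at most $C\sqrt{B\kappa}+\epsilon_0$. Write $\mathbb E_H$ for expectation given the past at the left end of $H$. By the Cauchy–Schwarz inequality,
$$\mathbb E_H[\chi_He^{2R_H}]\le\epsilon_1, \tag{11}$$
where $\epsilon_1$ can be made arbitrarily small through the choice of $\kappa$ and $w_0$.

5. *Induction on the levels.* Fix a last level $l_*$. Put $Y_I=o_I$ at that level, and at lower levels put
$$Y_I=o_I\prod_{J\text{ child of }I}(1+b_Ju_J+b_JY_J).$$
The variable $Y_I$ depends only on the trajectory on $I$. We prove by downward induction that
$$\mathbb E_I[Y_Ie^{R_I}]\le a. \tag{12}$$
Expand the product and multiply by $e^{R_I}$. There are three kinds of terms.

(i) *The term without any factor $u_J$ or $Y_J$.* Since $o_I\le CR_I^2\chi_I$, its expectation is at most $C\epsilon_1$. This also handles level $l_*$.

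(ii) *Terms with a factor $u_J$, or with at least two factors $Y_J$.* If $o_Iu_J=1$, then $|m_J|\le2e_I$, so $o_Iu_J\le CR_I^2\chi_J$. Also $R_I\le1+\sum_JR_J/B$. By (9), such a term is at most $C_B\prod_Jx_Je^{R_J}$, where $x_J$ is $1$, $\chi_J$ or $Y_J$ according to the factor chosen. We condition successively and use (11) and the induction hypothesis. These terms contribute at most $C_B(\epsilon_1+a^2)$ in total.

(iii) *Terms $o_Ie^{R_I}b_JY_J$.* Let $J$ be the $j$-th child. Let $I^-$ and $I^+$ be the closed parts of $I$ before and after $J$. Put $R^\pm=1+\operatorname{diam}X(I^\pm)/w$ and
$$\chi^-=\min\Big(1,\frac{w'}{|m_{I^-}|+|\rho_{t_J}|}\Big)^2,\qquad\chi^+=\min\Big(1,\frac{w'}{|m_{I^+}|}\Big).$$
The term vanishes unless $I$ and $J$ are both open. In that case $|\rho|\le Cw'R_J^2$ at both ends of $J$. Each of $m_{I^\pm}$ lies between $m_I\ge-Cw'R_I^2$ and one of these two values. Hence $1\le C(R_IR_J)^6\chi^-\chi^+$.

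Now use (9), absorb the powers into exponentials, and use $R_I\le R^-+R^++R_J/B$ with $B\ge4$. The term is at most
$$CB^\theta e^{2R_I+R_J/2}\chi^-\chi^+Y_J\le CB^\theta\,(\chi^-e^{2R^-})\,(Y_Je^{R_J})\,(\chi^+e^{2R^+}).$$
Take $\epsilon_0\le B^{-2}$. For $0<x\le1$, (10) gives the conditional bounds
$$\mathbb P(\chi^-\ge x)\le\frac C{xj},\qquad\mathbb P(\chi^+\ge x)\le\frac C{x\sqrt{B^2+1-j}}.$$
These are trivial when $I^\pm$ is a point. So the moments of order $1/(1-\eta)$ of $\chi^-$ and $\chi^+$ are at most $C/j$ and $C(B^2+1-j)^{-1/2}$. By successive conditioning and Hölder's inequality, the terms of this kind contribute at most
$$CB^\theta a\sum_{j=1}^{B^2}j^{-(1-\eta)}(B^2+1-j)^{-(1-\eta)/2}\le CB^{\theta+3\eta-1}a=CB^{-\eta}a.$$

Altogether, $\mathbb E_I[Y_Ie^{R_I}]\le CB^{-\eta}a+C_B(\epsilon_1+a^2)$, where we may take $C_B\ge1$. Choose $B$ with $CB^{-\eta}\le1/2$. Then choose $a=1/(4C_B)$, and finally $\kappa$ and $w_0$ with $\epsilon_1\le a^2$. This proves (12).

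6. *Conclusion.* The root costs are bounded by a polynomial in $\sum R_I$, the sum being over level $0$. So the part of $Z$ coming from levels up to $l_*$ is at most
$$\prod_{I\text{ of level }0}\big(1+b_I(u_I+Y_I)\big)\le C\prod_{I\text{ of level }0}e^{R_I}(1+Y_I).$$
By (12), its expectation is bounded independently of $l_*$, $t$ and $\varphi$. Monotone convergence gives $\mathbb EZ\le C$. Since $b_I\ge4$, the set $\mathcal T$ is almost surely finite, and (8) concludes the proof. □

*Proof of Theorem 2.4:* By Itô's formula, almost surely,
$$f=g(0,x_0)+\int_0^1S_th^0(t,X_t)\,dt+\sum_{i=1}^d\int_0^1S_th^i(t,X_t)\,dW^i_t+S_1\big(\psi-g(1,\cdot)\big)(X_1).$$
The functions $h^i$ are uniformly bounded and Lipschitz, and $W$ is a functional of $X$ because $\sigma$ is invertible. The integrals and the evaluation at time $1$ are fixed linear maps, bounded from the norm $\sup_t\|\cdot\|_2$ to $L^2(\pi)$. It therefore suffices to approximate $S_th(t,X_t)$ in that norm, for $h$ bounded and Lipschitz.

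Fix $k\ge1$. For $0\le j\le k$, let $h_j$ be a step approximation of $h$ on the dyadic cubes of side $2^{-j}$ in $[0,1]\times(x_0+[-k,k]^d)$, and let it vanish outside this box. Put $h_{-1}=0$. Then $h_j-h_{j-1}$ is bounded by $C2^{-j}$, and it lies in a fixed space of dimension at most $Ck^d2^{j(d+1)}$. With $M_j=2^{(k-j)(d+1)}$, the process
$$\sum_{j=0}^k(h_j-h_{j-1})(t,X_t)\,S_t^{M_j}$$
lies in a fixed space of dimension at most $Ck^{d+1}2^{k(d+1)}$. By Proposition 2.5 and the Gaussian tails of $X$, its distance to $S_th(t,X_t)$ is at most
$$C2^{-k}+C\sum_{j=0}^k2^{-j}2^{-(k-j)\theta/2}\le C2^{-k\theta/2}.$$
As $\theta<1$ is arbitrary, every order below $1/(d+1)$ is reached. Proposition 2.2 gives the error bound. □

### 2.6. Optimality of the rate.

The lower bound allows arbitrary continuous trajectories, signed weights and nonlinear estimates. Its proof follows the classical averaging method of Bakhvalov (see [Nov88]).

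**Theorem 2.6.** *Let $X$ be a standard Brownian motion started at $0$, and let $L$ be large enough in terms of $d$. If $d\ge2$, assume that $\varpi(u)\ge1/\log(1/u)$ for small $u$. Consider any randomized estimate of $\pi f$ computed from the values of $f$ on $n$ trajectories chosen independently of $f$. For large $n$, there is $f=1_{\tau>1}$ in $\mathcal B(L,\varpi)$ on which its root mean square error is at least*
$$c\,n^{-\frac12-\frac1{2d+2}}(\log n)^{-\frac{d-1}{2d+2}}.$$

*Proof:*

1. Let $r$ be small. Put $w=r$ if $d=1$, and $w=C_1r\log(1/r)$ otherwise. Write $x=(x_1,x')$. Place $m\ge c/(rw^{d-1})$ disjoint boxes in $[\frac13,\frac23]\times[0,1]^{d-1}$, each of duration $r$ and spatial side $w$. Let $b_j(t,x')\in[0,1]$ be rescaled copies of one smooth function, supported in these boxes and equal to $1$ on the concentric boxes of half size. For $y\in[1,2]$ and $\varepsilon\in\{0,1\}^m$, put
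$$\varphi(t,x)=x_1+y-r\sum_j\varepsilon_jb_j(t,x').$$
Its Lipschitz constant is bounded. Its gradient is constant if $d=1$. Otherwise the gradient has modulus $C(r/w)\min(1,u/r)$, which is at most $\varpi(u)$ when $C_1$ is large. So (1) holds.

2. We show that switching $\varepsilon_j$ from $0$ to $1$ lowers $\pi f$ by at least $\Delta=cr^2w^{d-1}$, whatever $y$ and the other bits are. Put $Y=X^1+y-r$. The time range of the $j$-th half box contains at least $cr/w^2$ disjoint intervals $[s,s+w^2]$. For each of them, require successively that:

- $Y>0$ on $[0,s]$ and $Y_s\in[w,2w]$;
- $\min_{[s,s+w^2]}Y\in(-r,0)$ and $Y_{s+w^2}\in[w,2w]$;
- $Y>0$ on $[s+w^2,1]$;
- $X'$ stays in the half box during $[s,s+w^2]$.

By the reflection principle and the independence of the coordinates, the successive conditional probabilities are at least $cw^2$, $cr/w$, $cw$ and $cw^{d-1}$. The resulting events are disjoint for different $s$. On each of them $f=1-\varepsilon_j$. Since $f$ is nonincreasing in $\varepsilon_j$, the claim follows.

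3. Condition on the randomness of the method. Draw $y$ uniformly, and draw the $\varepsilon_j$ as independent fair bits. The value $f(\omega_i)$ does not depend on $\varepsilon$ unless $y+\min\omega_i^1\in(0,r]$, which has probability at most $r$. In that case it is the product of $1-\varepsilon_j$ over the bumps that $\omega_i$ meets.

Reveal $y$. For each such $i$, inspect these bits one by one until a $1$ appears or none is left. This determines all the data, and it reveals at most $2nr$ bits on average. Choose $r$ with $r^2w^{d-1}=c_1/n$, where $c_1$ is so small that $2nr\le m/4$. With probability at least $1/2$, at least $m/2$ bits remain hidden. Given what has been revealed, they are still independent and fair. By step 2 and Bessel's inequality, the conditional variance of $\pi f$ is then at least $m\Delta^2/8$.

The mean square error, averaged over $(y,\varepsilon)$, is therefore at least $m\Delta^2/16\ge cr/n$. Since $r\ge c(n\log^{d-1}n)^{-1/(d+1)}$, the theorem follows. □

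## 3. Practical discussion

### 3.1. Implementation from simulated trajectories.

Algorithm 2.1 uses inner products in $L^2(\pi)$. They can be avoided by running it with $\pi$ replaced by the empirical law $\hat\pi$ of $n^2$ independent trajectories, with the same spanning functions.

Indeed, the expected squared distance from $f$ to $V_j$ in $L^2(\hat\pi)$ is at most its squared distance in $L^2(\pi)$. The mean square bound of Proposition 2.2 is linear in these squared distances, by (5). Also $\mathbb E|\hat\pi f-\pi f|^2\le C/n^2$. So Theorems 2.3 and 2.4 hold for this version, which is still unbiased.

Once the spanning functions have been evaluated on the sample, the construction consists of resampling and linear algebra of size polynomial in $n$. It is done once for the model and the class, and each payoff then requires $n$ evaluations. The spanning functions involve exit times, minima and integrals of continuous trajectories. We do not analyze the cost of simulating these.

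### 3.2. Optimization of the exercise region.

One may maximize the average payoff over a family of regions on the trajectories themselves, as in [And00] and [Bel11]. This requires a bound that holds for all regions simultaneously. We obtain it by the usual chaining argument.

**Proposition 3.1.** *Let $\mathcal F$ have order $\beta$, and let $0<\alpha<1$. Assume that for every $u\in(0,1]$ the class splits into at most $\exp(Cu^{-\alpha})$ cells, each having a measurable envelope $H$ such that $\pi H\le u$ and $|f-f'|\le H$ for all $f,f'$ in the cell. Then for every $n\ge2$ there is a deterministic design, with weights in $(0,2/n]$, such that*
$$\sup_{f\in\mathcal F}|Qf-\pi f|\le C\sqrt{\log n}\;n^{-\frac12-\frac{\beta(1-\alpha)}{2(1+\alpha)}}.$$

*Proof:* We may take the envelopes uniformly bounded. Put $u_i=2^{-i}n^{-\beta/(1+\alpha)}$, and let $k$ be the first index with $u_k\le n^{-1/(1+\alpha)}$. Choose a representative in every cell. Let $f_i$ be the representative of $f$ at scale $u_i$, and let $H$ be the envelope of its cell at scale $u_k$. Then $\|f_i-f_{i-1}\|_2^2\le Cu_i$ and $\|H\|_2^2\le Cu_k$. Since the weights are positive,
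$$|(Q-\pi)(f-f_k)|\le2u_k+|(Q-\pi)H|.$$
Apply (4a) to all the $f_0$, and (4b) to all the links $f_i-f_{i-1}$ and all the envelopes $H$. At scale $u_i$, take $x=C'u_i^{-\alpha}$. For large $C'$, the failure probabilities sum to less than $1$. On the remaining event, every $f$ has error at most
$$C\Big(u_0^{-\alpha}n^{-\frac{1+\beta}2}\sqrt{\log n}+u_0^{\frac{1-\alpha}2}n^{-\frac12}+\frac{u_k^{-\alpha}}n+u_k\Big).$$
Substituting the values of $u_0$ and $u_k$ gives the result. □

## 4. Applications

### 4.1. The American put.

Take $X=W$ in dimension one. In this subsection $S_t=S_0e^{\sigma W_t+(r-\sigma^2/2)t}$ is the stock price, $K$ is the strike, and the parameters $(S_0,K,r,\sigma)$ range over $[1/L,L]^4$. For a boundary $\Gamma$, put
$$\tau_\Gamma=\inf\{t:S_t\le\Gamma(t)\}\wedge1,\qquad f_\Gamma=e^{-r\tau_\Gamma}(K-S_{\tau_\Gamma})^+.$$
The American price $V$ is attained by a continuous nondecreasing boundary with values between $2rK/(2r+\sigma^2)$ and $K$ [PS06, section 25]. This boundary is convex [Eks04], [CCJZ08]. Hence $V=\max_{\Gamma\in\mathcal C}\pi f_\Gamma$, where $\mathcal C$ is the set of continuous convex nondecreasing functions from $[0,1]$ to $[c_L,L]$, for a suitable $c_L>0$.

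The optimal boundary has infinite slope at maturity. Theorem 2.4 therefore does not apply, and we use Theorem 2.3.

**Theorem 4.1.** *There are $\gamma>0$ and $C$, depending only on $L$, and for every $n\ge2$ one deterministic design of $n$ Brownian trajectories with weights in $(0,2/n]$, such that for all parameters in $[1/L,L]^4$,*
$$\sup_{\Gamma\in\mathcal C}|Qf_\Gamma-\pi f_\Gamma|\le Cn^{-1/2-\gamma}.$$
*In particular, $\big|\sup_{\Gamma\in\mathcal C}Qf_\Gamma-V\big|\le Cn^{-1/2-\gamma}$.*

*Proof:*

1. In the variable $W$, the payoff $g$ is bounded and Lipschitz, also with respect to the parameters. The region is $E=\{x\le b(t)\}\cup\{t\ge1\}$, where $b(s)\ge b(t)-C(s-t)$ for $s\ge t$. Let $(t,x)$ be at distance $D\le1$ from $E$. Considering a nearest point, we see that either $t+D^2\ge1$, or $b(t+D^2)\ge x-C_1D$. With probability bounded below, a Brownian motion started at $x$ stays within $(C_1+1)D$ of $x$ for a time $D^2$ and ends below $x-C_1D$. So the regions are uniformly thick, and the class has some order $\beta>0$ by Theorem 2.3.

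2. On $[1-2^{-j},1-2^{-j-1}]$, the slope of $\Gamma\in\mathcal C$ is at most $2^{j+1}L$. After rescaling this interval, $\Gamma$ is a bounded convex $L$-Lipschitz function. Such functions have uniform $\epsilon$-entropy $O(\epsilon^{-1/2})$ [VW96, section 2.7]. We also round the four parameters. This splits the class into at most $\exp(C\epsilon^{-1/2}\log(1/\epsilon))$ cells, within which the payoffs $g$ differ by at most $\epsilon$, and the boundaries $b$ differ by at most $\epsilon$ on $[0,1-\epsilon^2]$.

3. Fix $b$ in a cell. Let $\tau^+$ be the first time that $W\le b+\epsilon$, capped at $1-\epsilon^2$. Let $\tau^-$ be the first time in $[0,1-\epsilon^2]$ that $W\le b-\epsilon$, and $1$ if there is none. All the stopping times of the cell lie in $[\tau^+,\tau^-]$. Thus
$$H=C\big(\epsilon+\tau^--\tau^++\operatorname{diam}W([\tau^+,\tau^-])\big)$$
is an envelope. For $2\epsilon^2\le u\le1$, the event $\tau^--\tau^+>u$ forces $W_{\tau^++s}-W_{\tau^+}>-2\epsilon-Cs$ for all $s\le u/2$. Its probability is therefore at most $C\epsilon/\sqrt u$. By the Burkholder–Davis–Gundy inequality,
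$$\pi H\le C\epsilon+C\,\mathbb E\sqrt{\tau^--\tau^+}\le C\epsilon\log(1/\epsilon).$$
Proposition 3.1 applies with $\alpha=2/3$, and any $\gamma<\beta/10$ is suitable. □

### 4.2. Smooth regions in dimension $d$.

For very smooth data, the exponent of Theorem 2.4 is reached simultaneously for all regions. We do not claim that it is optimal for this smaller class.

**Theorem 4.2.** *Let $X$ be as in section 2.1. For every $\delta>0$ there is an integer $k$ with the following property. Let $\mathcal F$ be the part of $\mathcal B(L,\varpi)$ in which the derivatives of $\varphi$, $g$ and $\psi$ of orders $1$ to $k$ are bounded by $L$. For every $n\ge2$, some deterministic design with weights in $(0,2/n]$ satisfies*
$$\sup_{f\in\mathcal F}|Qf-\pi f|\le Cn^{-\frac12-\frac1{2d+2}+\delta}.$$

*Proof:* Take $k\ge2$ and $\epsilon$ small. Form cells in which $\varphi$, $g$ and $\psi$ differ by at most $\epsilon$ on $|x-x_0|\le\log(1/\epsilon)$. By the entropy bound for smooth functions [VW96, section 2.7], the logarithm of their number is at most $C\epsilon^{-(d+1)/k}\log^C(1/\epsilon)$.

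Fix a member of a cell. Let $\rho_t=\varphi(t,X_t)$, and let $\tau^\pm$ be the first time that $\rho\le\pm\epsilon$. We discard three events.

- $X$ leaves the ball above. This has probability $O(\epsilon)$.
- $1-\epsilon<\tau^+\le1$. Up to probability $O(\epsilon)$, this implies $|\rho_1|\le\epsilon^{1/3}$. By (1), the set $\{|\varphi(1,\cdot)|\le\epsilon^{1/3}\}$ meets the ball in a volume $O(\epsilon^{1/3}\log^d(1/\epsilon))$. By ellipticity $X_1$ has a bounded density, so the probability is $O(\epsilon^{1/4})$.
- $\tau^+\le1-\epsilon$ and $\tau^->\tau^++\epsilon$. During a time $\epsilon$ after $\tau^+$, the process $\rho-\epsilon$ is a nondegenerate Brownian motion plus an error whose supremum has mean $O(\epsilon)$. Either this error exceeds $\epsilon^{3/4}$, or the Brownian motion stays above $-3\epsilon^{3/4}$. Both cases have probability $O(\epsilon^{1/4})$.

Outside these events, either no member of the cell stops, or all of them stop in $[\tau^+,\tau^++\epsilon]\subset[0,1]$. In the first case their payoffs differ by at most $\epsilon$. In the second they differ by at most $C(\epsilon+\operatorname{diam}X([\tau^+,\tau^++\epsilon]))$. We thus have an envelope with $\pi H\le C\epsilon^{1/4}$.

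For large $k$, Proposition 3.1 applies with $\alpha=5(d+1)/k$ and any $\beta<1/(d+1)$. Taking $k$ large and $\beta$ close to $1/(d+1)$ proves the theorem. □

## 5. Conclusion

For uniformly elliptic diffusions with bounded Lipschitz coefficients, the polynomial advantage of low-discrepancy sampling survives the removal of the time grid, provided that the trajectories are balanced against the right functionals. The gain holds for uniformly thick regions, and in particular for the American put. For $C^1$ regions the exponent is $\frac12+\frac1{2d+2}$, which is optimal in the setting of Theorem 2.6.

Several questions remain open. We do not know the best exponent for the put, or whether equal weights reach the rate of Theorem 2.4. It would also be useful to find a construction of nearly linear cost, and an ordering of the trajectories that passes the gain on to recursive methods such as the kernel algorithm of [BGRS06].
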